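\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.05in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\arraystretch}{1.25}

\title{Products of complete systems can be incomplete\\ in higher order Sobolev spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trial functions on a product domain are usually obtained by multiplying complete systems on the factors. We show that this can fail in Sobolev spaces of any order greater than one. For each integer $k\geq2$ and each $1\leq p<\infty$ we construct a planar Jordan domain $\Om$, depending on $k$ and $p$, such that the closed span of all products $u(z)v(z')$ with $u,v\in W_p^k(\Om)$ has infinite codimension in $W_p^k(\Om\times\Om)$. The boundary of $\Om$ is locally polygonal except at two points, and polynomials are complete in $W_p^k(\Om)$. Hence the product lemma of Jovanovic and Koshkin, stated for all bounded domains, needs an additional hypothesis. For $p=2$ we obtain a coercive problem with a monomial load whose solution is missed by the Ritz and Ritz-Lagrange methods with every product system of trial functions.
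\end{abstract}

\section{Introduction}\label{s1}

Convergence of the Ritz method rests on completeness of the trial functions in the norm set by the variational functional. In their study of the Ritz method with Lagrange multipliers, Jovanovic and Koshkin \cite{JK} show how easily this requirement is overlooked. Cosines on $[0,\pi]$ are complete in $W_2^1$ but not in $W_2^2$, and they give the wrong deflection of a simply supported beam until two more functions are added. For several variables the same paper offers a product lemma \cite[Lemma 4]{JK}: if $\{\phi_i\}$ and $\{\widetilde\phi_j\}$ are complete in $W_p^k(\Om)$ and $W_p^k(\widetilde\Om)$, for any two bounded domains, then $\{\phi_i\widetilde\phi_j\}$ is complete in $W_p^k(\Om\times\widetilde\Om)$.

Can the lemma really be had in this generality? Its proof uses completeness of polynomials, which is known to fail on irregular domains. A slit disk is the simplest example, and there are domains where even functions continuous up to the boundary \cite{Am,Kol}, or functions with bounded derivatives \cite{OF}, are not dense, see \cite{NRS} for a review. But these examples only break the proof. The statement allows the trial functions on each factor to be as singular as that factor requires, and one would expect their products to inherit whatever is needed.

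The known results support this expectation. For $k=1$ and $p=2$ the lemma holds on all domains, by a theorem on products of Dirichlet forms \cite[Ch.\,V, Prop.\,2.1.3]{BH}. Product bases of eigenfunctions are studied in \cite{AR}. Eriksson-Bique, Rajala and Soultanis \cite{ERS} use the same theorem to identify first order Sobolev spaces on products of metric spaces, and ask about density of products for other $p$. For higher orders the lemma follows from classical approximation arguments when the boundaries are regular. We know of no earlier example of Euclidean domains for which it fails with $p<\infty$.

We construct such an example for every $k\geq2$ and $1\leq p<\infty$, including the Hilbert space $W_2^2$ of plate theory. The failure is of a different kind than in \cite{Am,Kol,OF}, since polynomials are complete on our domain and it is the passage to the product that destroys completeness. It also differs from the failure of cosines, since no finite number of added functions repairs it. The convergence theorems of \cite{JK} and the computations there are not affected.

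In Section \ref{s2} we look at two cases where products do work, state the main theorem, and explain the identity behind it. Section \ref{s3} describes the pieces from which the domain is built, and Section \ref{s4} assembles them into two chains. In Section \ref{s5} we derive incompleteness and its consequence for the Ritz method. Conclusions follow, and the proofs of the lemmas are in the Appendix.

\section{Products of trial functions}\label{s2}

Throughout, $1\leq p<\infty$ and $\|u\|_r:=\big(\sum_{|\mu|\leq r}\|\partial^\mu u\|_{L_p}^p\big)^{1/p}$ is the norm of $W_p^r$. A system is {\sf complete} if its linear span is dense. We write $u\otimes v$ for the function $u(z)v(z')$, and $\PP$ for the closed span in $W_p^k(\Om\times\widetilde\Om)$ of all $u\otimes v$ with $u\in W_p^k(\Om)$, $v\in W_p^k(\widetilde\Om)$. Since $\|u\otimes v\|_k\leq\|u\|_k\|v\|_k$, the products of any two complete systems have the same closed span $\PP$. So the question is whether $\PP$ is the whole space, and the answer does not depend on the systems.

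\textbf{First order, $p=2$.} Here $\PP$ is always the whole space, by the result of \cite{BH} quoted above (see also \cite[Prop.\,3.2]{ERS}). Only two norms on each factor are involved, those of $L_2$ and $W_2^1$, and the spectral theorem diagonalizes them simultaneously.

\textbf{One regular factor.} A domain $\widetilde\Om$ satisfies the {\sf segment condition} if each boundary point has a neighborhood $O$ and a vector $e\neq0$ such that $z+te\in\widetilde\Om$ whenever $z\in O$ lies in the closure of $\widetilde\Om$ and $0<t<1$. Intervals and Lipschitz domains do. The standard argument of \cite[Theorem 3.22]{AF}, applied in one variable only, gives the following.

\begin{lemma}\label{Seg} If $\Om$ and $\widetilde\Om$ are bounded domains and $\widetilde\Om$ satisfies the segment condition, then $\PP=W_p^k(\Om\times\widetilde\Om)$ for all $k$.
\end{lemma}

Thus, in a counterexample both factors must be irregular and at least two-dimensional, and for $p=2$ the order must be at least two. Our main result attains these limits.

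\begin{theorem}\label{Main} For each integer $k\geq2$ and each $1\leq p<\infty$ there is a Jordan domain $\Om\subset\R^2$, whose boundary is locally polygonal except at two points, such that
\begin{enumerate}
\item[(i)] polynomials are complete in $W_p^k(\Om)$;
\item[(ii)] the closed span $\PP$ of all products has infinite codimension in $W_p^k(\Om\times\Om)$.
\end{enumerate}
\end{theorem}

To prove (ii) we need nonzero bounded functionals that vanish on all products. They will be limits of product functionals $A_j\otimes a_j$, where $(A\otimes a)(u\otimes v):=A(u)a(v)$. Convergence will come from an identity that holds for any linear functionals $A,A',B,C$ on the first factor and $a,a',b,c$ on the second, as one checks by expanding:
\begin{equation}\label{Id}
\begin{aligned}
A\otimes a-A'\otimes a'={}&(B+C+A')\otimes(b-a')+(A-A')\otimes(b-c)\\
&+(A+B)\otimes(a-b)-C\otimes(b-a')\\
&+(A-A')\otimes c-B\otimes(a-a').
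\end{aligned}
\end{equation}
The prime will mean passing from $j$ to $j+1$. Apart from a small error term, the three lines will be estimated by dividing the $k$ available derivatives between the factors as $0+k$, $1+(k-1)$ and $k+0$. {\it These are three different divisions precisely when $k\geq2$.}

Obtaining a functional that annihilates all tensors of finite rank as a telescoping sum is Enflo's idea \cite{Enf}, and a related banded construction in Hilbert space is due to Larson and Wogen \cite{LW}. Eq.\eqref{Id} was suggested by the fact that three generic flags in $\R^3$, unlike two, have a continuous invariant, the triple ratio \cite{FG}. Here three norms supply the flags, and the shift $j\mapsto j+1$ plays the part of the invariant. The domain itself belongs to the family of ``rooms and passages'' \cite{Fr}. No results from these four works are used below.

\section{Bars and links}\label{s3}

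Fix $k\geq2$ and $p$. The domain consists of two chains of {\sf blocks} numbered by $j\geq j_0$. In block $j$ we use the parameters
\[
n:=j^2,\qquad \eta:=2^{-j},\qquad \ell:=n^{-10},\qquad L:=n^{-25},\qquad \delta:=n^{-40}.
\]
Each of them changes by a bounded factor from one block to the next. The sign $\lesssim$ denotes an inequality with a constant independent of $j$ and of the functions involved.

A block is a union of open rectangles with sides parallel to the axes of the $(x,y)$ plane. A rectangle has {\sf weight} $w$ if its area is $(\eta w)^p$, so that the $L_p$ norm of $1$ on it is $\eta w$. There are two kinds of rectangles.

A {\sf bar} is a thin horizontal rectangle of length comparable to $L$. It is specified by its $x$-range, its {\sf level} (the ordinate of its midline) and its weight, which will never be less than $n^{-33}$.

A {\sf link} joining two bars at the abscissa $\xi$ is a thin vertical rectangle centered on the line $x=\xi$, running from the bottom of the lower bar to the top of the upper one. Its {\sf height} $h$ is the difference of their levels. The link has {\sf order} $r$ and {\sf stiffness} $\kappa$ if its weight is $\kappa h^r$.

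All lengths, heights and weights will be comparable to powers of $n$. The thicknesses of the bars and the widths of the links are then exponentially small in $j$. We choose $j_0$ so large that they are less than $n^{-100}$, and that $L$ drops by a factor less than $2$ between consecutive blocks.

Let $\av{u}_Y$ denote the mean of $u$ over a set $Y$, and let $u_X(x)$ be its mean over the vertical section of a bar $X$ at $x$. We write $\osc$ for the difference between the supremum and the infimum.

\begin{lemma}\label{Bar} Let $X$ be a bar of weight $\sigma$, and let $T$ be a link of height $h$ and weight $w$ joining $X$ to a bar $X'$ at $\xi$. With the norms taken over $X$,
\begin{gather}
|\av{u}_X|\lesssim\frac{\|u\|_0}{\eta\sigma},\qquad
\osc u_X\lesssim\frac{L\|u\|_1}{\eta\sigma},\qquad
\sup|u_X|\lesssim\frac{\|u\|_1}{\eta\sigma},\qquad
\osc u_X'\lesssim\frac{L\|u\|_2}{\eta\sigma},\label{bar}\\
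|\av{u}_{T\cap X}-u_X(\xi)|\lesssim\eta^{-1}n^{-60}\|u\|_2.\label{win}
\end{gather}
With the norm taken over $X\cup T$, and $1\leq r\leq k$,
\begin{equation}\label{link}
|\av{u}_{T\cap X}-\av{u}_{T\cap X'}|\lesssim\eta^{-1}\Big(\frac{h^r}{w}+\frac h\sigma\Big)\|u\|_r.
\end{equation}
\end{lemma}

We will also need to extend functions from the bars to the links. Fix a smooth function $\chi$ with $\chi(t)=0$ for $t\leq\frac13$ and $\chi(t)=1$ for $t\geq\frac23$. If affine functions $f$ and $g$ are given on linked bars with levels $y_0$ and $y_0+h$, their {\sf blend} on the link is
\begin{equation}\label{blend}
f+\chi\Big(\frac{y-y_0}{h}\Big)(g-f).
\end{equation}

\section{The two chains}\label{s4}

\textbf{The chain of levers $\Om_1$.} Put $P_{j_0}:=1$ and
\[
Q_j:=P_j+5L,\qquad R_j:=P_j+6L,\qquad S_j:=P_j+7L,\qquad P_{j+1}:=P_j+10L.
\]
Block $j$ has seven bars:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
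bar & $G_j$ & $U_j$ & $H_j$ & $M_j$ & $N_j$ & $K_j$ & $V_j$\\ \hline
$(x-P_j)/L$ & $(-1,1)$ & $(-1,1)$ & $(4,6)$ & $(-1,6)$ & $(4,11)$ & $(5,8)$ & $(6,8)$\\ \hline
level & $-2\delta$ & $-\delta$ & $-\delta$ & $0$ & $\delta$ & $2\delta$ & $3\delta$\\ \hline
weight & $n^4$ & $n^{-21}$ & $n^4$ & $n^{-31}$ & $n^{-33}$ & $n^{-28}$ & $n^{-18}$\\ \hline
\end{tabular}
\end{center}
It also has seven links, all of height $\delta$ and order $k$:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
link & $G_jU_j$ & $H_jM_j$ & $U_jM_j$ & $M_jN_j$ & $N_jK_j$ & $K_jV_j$ & $N_jM_{j+1}$\\ \hline
abscissa & $P_j$ & $Q_j$ & $P_j$ & $Q_j$ & $R_j$ & $S_j$ & $P_{j+1}$\\ \hline
stiffness & $n^{-1}$ & $n^2$ & $n^4$ & $n^4$ & $n^4$ & $n^4$ & $n^4$\\ \hline
\end{tabular}
\end{center}
It helps to think of $u$ as the deflection of a plate. The heavy bars $G_j,H_j$ are anchors, and the first two links are springs. The other five are hinges, which transmit the deflection but not the slope. The bar $N_j$ is a lever with arms in the ratio $1:4$, which accounts for the factor
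\[
\rho_j:=(-4)^j,\qquad |\rho_j|=\eta^{-2}.
\]
This amplification makes up for the small areas in both chains. Dropping the index $j$ on the right, define
\begin{equation}\label{Fun}
\begin{gathered}
A_j(u):=\frac{\av{u}_U}{\rho},\qquad E_j(u):=\frac{u_M(P)-u_M(Q)}{\rho},\qquad B_j:=E_j-A_j,\\
C_j(u):=\frac{5\,(u_K(R)-u_K(S))}{4\rho},\qquad D_j(u):=-\frac{5\av{u}_V}{4\rho},
\end{gathered}
\end{equation}
and let $Z_j:=D_j-(B_j+C_j+A_{j+1})$. This last functional is the error term mentioned after Eq.\eqref{Id}.

\textbf{The chain of passages $\Om_2$.} Put $Y_{j_0}:=0$ and $Y_{j+1}:=Y_j+\ell+2L$. Block $j$ has four bars and four links:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
bar & $\mathsf a_j$ & $\mathsf g_j$ & $\mathsf b_j$ & $\mathsf c_j$\\ \hline
$x/L$ & $(-1,4)$ & $(2,4)$ & $(-1,1)$ & $(-1,1)$\\ \hline
level & $Y_j$ & $Y_j+\ell/2$ & $Y_j+\ell$ & $Y_j+\ell+L$\\ \hline
weight & $n^{-1}$ & $n^4$ & $n^{-3}$ & $n^2$\\ \hline\hline
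link & $\mathsf a_j\mathsf g_j$ & $\mathsf a_j\mathsf b_j$ & $\mathsf b_j\mathsf c_j$ & $\mathsf c_j\mathsf a_{j+1}$\\ \hline
abscissa & $3L$ & $0$ & $0$ & $0$\\ \hline
height & $\ell/2$ & $\ell$ & $L$ & $L$\\ \hline
order & $k-1$ & $k-1$ & $k$ & $k$\\ \hline
stiffness & $n^4$ & $n^7$ & $n^{22}$ & $n^{19}$\\ \hline
\end{tabular}
\end{center}
Let $a_j(v),b_j(v),c_j(v)$ be the means of $v$ over $\mathsf a_j,\mathsf b_j,\mathsf c_j$.

\textbf{The domain.} The first chain runs to the right and converges to a point $z_1$. The second runs upward and converges to a point $z_2$. Let
\[
\Om:=\Om_1\cup\Om_2\cup\big((0,1)\times(-\varepsilon,\varepsilon)\big),
\]
where $2\varepsilon$ is less than the thicknesses of $\mathsf a_{j_0}$ and $M_{j_0}$, the two bars that the added strip connects. The tables show that the bars have disjoint closures, that each link meets only its own two bars, and that links meet each other only within bars. The bars are connected in the pattern of a tree. Hence $\partial\Om$ consists of two locally polygonal arcs from $z_1$ to $z_2$ with no other common points, and $\Om$ is a Jordan domain.

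We say that a functional $\Phi$ has {\sf bound $\beta$ in order $r$} if $|\Phi(u)|\lesssim\beta\|u\|_r$, the norm being taken over the blocks $j$ and $j+1$ of the corresponding chain.

\begin{lemma}\label{Dual} In each row of the following table, $\Phi$ has bound $\eta n^s$ in order $r$, and $\varphi$ has bound $\eta^{-1}n^{-s-1}$ in order $k-r$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$\Phi$ & $\varphi$ & $r$ & $s$\\ \hline
$D_j$ & $b_j-a_{j+1}$ & $0$ & $18$\\
$A_j,\ A_{j+1}$ & $b_j-c_j$ & $0$ & $21$\\ \hline
$E_j$ & $a_j-b_j$ & $1$ & $6$\\
$C_j$ & $b_j-a_{j+1}$ & $1$ & $3$\\ \hline
$A_j,\ A_{j+1}$ & $c_j$ & $k$ & $1$\\
$B_j$ & $a_j,\ a_{j+1}$ & $k$ & $-2$\\
$Z_j$ & $b_j-a_{j+1}$ & $k$ & $-4$\\ \hline
\end{tabular}
\end{center}
In addition, $a_j$ and $c_j$ have bound $\eta^{-1}n^{-14}$ in order $k$.
\end{lemma}

Next we define functions dual to these functionals. Given numbers $\alpha_j,\beta_j,\gamma_j$, equal to zero for $j=j_0$, let $u$ be the following function on the bars of $\Om_1$:
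\begin{itemize}
\item $0$ on $G_j$ and $H_j$, and the constant $\rho_j\alpha_j$ on $U_j$;
\item affine in $x$ on $M_j$, with the values $\rho_j\alpha_j$ at $P_j$ and $-\rho_j\beta_j$ at $Q_j$;
\item affine in $x$ on $N_j$, with the values $-\rho_j\beta_j$ at $Q_j$ and $\rho_{j+1}\alpha_{j+1}$ at $P_{j+1}$;
\item affine in $x$ on $K_j$, with the values $-\frac45\rho_j(\beta_j+\alpha_{j+1})$ at $R_j$ and $-\frac45\rho_j(\beta_j+\gamma_j+\alpha_{j+1})$ at $S_j$;
\item the constant $-\frac45\rho_j(\beta_j+\gamma_j+\alpha_{j+1})$ on $V_j$.
\end{itemize}
Blend it on the links and extend it by zero to the rest of $\Om$. The result is smooth and linear in the coefficients, so it is a locally finite sum
\begin{equation}\label{u}
u=\sum_{j>j_0}\big(\alpha_j\hat A_j+\beta_j\hat B_j+\gamma_j\hat C_j\big),
\end{equation}
which defines $\hat A_j,\hat B_j,\hat C_j$. Note that $A_j(u)=\alpha_j$. In the second chain, for $j>j_0$, let $\hat a_j$ be $1$ on $\mathsf a_j$, zero on all other bars and on the strip, and blended on the links. Define $\hat b_j,\hat c_j$ in the same way.

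\begin{lemma}\label{Prim} With $t_j:=|\alpha_j|+|\beta_j|+|\gamma_j|$, the function in Eq.\eqref{u} satisfies
\begin{equation}\label{N1}
\begin{aligned}
\|u\|_0&\lesssim\sum\nolimits_j\eta^{-1}\big(n^{-18}|\beta_j+\gamma_j+\alpha_{j+1}|+n^{-21}|\alpha_j|+n^{-23}t_j\big),\\
\|u\|_1&\lesssim\sum\nolimits_j\eta^{-1}\big(n^{-3}|\gamma_j|+n^{-6}|\alpha_j+\beta_j|+n^{-8}t_j\big),\\
\|u\|_k&\lesssim\sum\nolimits_j\eta^{-1}\big(n^{2}|\beta_j|+n^{-1}|\alpha_j|+n^{-3}t_j\big).
\end{aligned}
\end{equation}
If $v_j$ is any one of $\hat a_j,\hat b_j,\hat c_j$, then
\begin{equation}\label{N2}
\begin{aligned}
\|\hat b_j+\hat c_j+\hat a_{j+1}\|_k&\lesssim\eta n^{17},&\ \|\hat a_j\|_k&\lesssim\eta n^{19},&\ \|v_j\|_k&\lesssim\eta n^{22},\\
\|\hat c_j\|_{k-1}&\lesssim\eta n^{2},&\ \|\hat a_j+\hat b_j\|_{k-1}&\lesssim\eta n^{4},&\ \|v_j\|_{k-1}&\lesssim\eta n^{7},\\
\|\hat b_j\|_{k-2}&\lesssim\eta n^{-3},&\ \|\hat a_j\|_{k-2}&\lesssim\eta n^{-1},&\ \|v_j\|_{k-2}&\lesssim\eta n^{2}.
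\end{aligned}
\end{equation}
\end{lemma}

The two arrays are meant to be multiplied entry by entry. {\it Each of the nine products is at most $1/n$}, as is the product of the two bounds in each row of Lemma \ref{Dual}.

\section{Incompleteness}\label{s5}

Taken by itself, $\Om$ presents no obstacle to approximation, because each chain can be cut off at a small cost.

\begin{lemma}\label{Poly} Polynomials are complete in $W_p^k(\Om)$.
\end{lemma}

On the product we consider, for each integer $m\geq0$, the locally finite sum
\begin{equation}\label{F}
F_m:=\sum_{j>j_0}\big(\hat A_j\otimes\hat a_{j+m}+\hat B_j\otimes\hat b_{j+m}+\hat C_j\otimes\hat c_{j+m}\big).
\end{equation}
These are the functions that products fail to approximate.

\begin{proof}[Proof of {\bf Theorem \ref{Main}}]
Part (i) is Lemma \ref{Poly}. In proving (ii) we let the constants depend on $m$, so that the parameters of the blocks $j$ and $j+m$ are comparable.

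First, $F_m\in W_p^k(\Om\times\Om)$. Consider a derivative $\partial_z^\mu\partial_{z'}^\nu F_m$ with $|\mu|+|\nu|\leq k$. For fixed $z'$ the function $\partial^\nu_{z'}F_m(\cdot,z')$ has the form Eq.\eqref{u}, with
\[
\alpha_j=\partial^\nu\hat a_{j+m}(z'),\qquad\beta_j=\partial^\nu\hat b_{j+m}(z'),\qquad\gamma_j=\partial^\nu\hat c_{j+m}(z')\qquad(j>j_0).
\]
Apply the first, second or third line of Eq.\eqref{N1}, according as $|\mu|=0$, $|\mu|=1$ or $|\mu|\geq2$. Then $|\nu|$ is at most $k$, $k-1$ or $k-2$, respectively. Take the $L_p$ norm in $z'$, and use Minkowski's inequality and the same line of Eq.\eqref{N2}. The term $j=j_0$ is finite, and each of the others is $\lesssim1/n=j^{-2}$. So the derivative is in $L_p$.

Let $\mathcal T$ be the linear span of all products and all $F_0,F_1,\dots$. When $z$ and $z'$ are confined to finitely many blocks, each $F\in\mathcal T$ is a finite sum $\sum u_i\otimes v_i$. So for our functionals we can set $(\Phi\otimes\varphi)(F):=\sum\Phi(u_i)\varphi(v_i)$. Suppose that $\Phi$ has bound $\beta$ in order $r$, and $\varphi$ has bound $\beta'$ in order $k-r$. By the Hahn-Banach theorem,
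\[
\Phi(u)=\sum_{|\mu|\leq r}\int f_\mu\,\partial^\mu u,\qquad
\varphi(v)=\sum_{|\nu|\leq k-r}\int g_\nu\,\partial^\nu v,
\]
where $f_\mu,g_\nu$ are supported in the relevant blocks, and their norms in the dual of $L_p$ are $\lesssim\beta$ and $\lesssim\beta'$. Therefore $(\Phi\otimes\varphi)(F)=\sum_{\mu,\nu}\iint(f_\mu\otimes g_\nu)\,\partial_z^\mu\partial_{z'}^\nu F$. This shows that the value depends only on $F$, and by H\"older's inequality
\begin{equation}\label{cross}
|(\Phi\otimes\varphi)(F)|\lesssim\beta\beta'\|F\|_k,\qquad F\in\mathcal T.
\end{equation}

Put $\tau_{m,j}:=A_j\otimes a_{j+m}$. Both factors are bounded in order $0$, so $\tau_{m,j}$ is bounded on $\mathcal T$. Expand $\tau_{m,j}-\tau_{m,j+1}$ by Eq.\eqref{Id}, and substitute $A_j+B_j=E_j$ and $B_j+C_j+A_{j+1}=D_j-Z_j$. This gives seven terms, one for each row in Lemma \ref{Dual}. By Eq.\eqref{cross},
\[
|\tau_{m,j}(F)-\tau_{m,j+1}(F)|\lesssim j^{-2}\|F\|_k,\qquad F\in\mathcal T.
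\]
Hence $\tau_m:=\lim_{j\to\infty}\tau_{m,j}$ exists and is bounded on $\mathcal T$. Extend it to a bounded functional on $W_p^k(\Om\times\Om)$.

For a product, the bounds in order $k$ from Lemma \ref{Dual} give
\[
|\tau_{m,j}(u\otimes v)|=|A_j(u)|\,|a_{j+m}(v)|\lesssim\eta n\cdot\eta^{-1}n^{-14}\|u\|_k\|v\|_k\xrightarrow[j\to\infty]{}0,
\]
so $\tau_m$ vanishes on $\PP$. On the other hand, $\tau_{m,j}(F_{m'})=a_{j+m}(\hat a_{j+m'})$ for $j>j_0$. Thus $\tau_m(F_{m'})$ is $1$ if $m=m'$ and $0$ otherwise, and $F_0,F_1,\dots$ are linearly independent modulo $\PP$.
\end{proof}

We now return to the Ritz method. Let $p=2$ and $\mathcal U:=W_2^k(\Om\times\Om)$. As in \cite{JK}, essential boundary conditions are written as $\Gamma u=0$ with a bounded linear operator $\Gamma$ on $\mathcal U$. We assume that $\Gamma$ annihilates all functions supported in some neighborhood of the point $(z_1,z_2)$. This covers conditions imposed on a regular part of the boundary away from that point, as well as the case $\Gamma=0$ of natural conditions.

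\begin{theorem}\label{Ritz} Let $k\geq2$, let $\Om$ be the domain constructed above for $p=2$, and let $\Gamma$ be as just described. There is a monomial $f$ such that the minimizer $\overline u$ of
\[
J(u):=\frac12\|u\|_k^2-\int_{\Om\times\Om}fu
\]
subject to $\Gamma u=0$ has positive distance from $\PP$. In particular, no sequence of Ritz or Ritz-Lagrange solutions built from product trial functions converges to $\overline u$ in $\mathcal U$, even weakly.
\end{theorem}

\begin{proof}
Removing finitely many terms from $F_0$ does not change $\tau_0(F_0)=1$, and leaves a function supported as close to $(z_1,z_2)$ as we wish. So $\tau_0$ is nonzero on $\ker\Gamma$, where it is the inner product with some $g\in\ker\Gamma$, $g\neq0$. The variational equation gives $\tau_0(\overline u)=\int fg$. Polynomials are dense in $L_2$ of a bounded set, so this is nonzero for some monomial $f$. But $\tau_0$ is continuous and vanishes on $\PP$.
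\end{proof}

The functional $J$ is quadratic and strictly positive definite on all of $\mathcal U$, so it meets the requirements of both convergence theorems in \cite{JK}. What fails is completeness alone, and no choice of boundary weight functions can make up for it.

\section{Conclusions}\label{s6}

We showed that for $k\geq2$ and $1\leq p<\infty$ completeness in $W_p^k$ does not always pass from two bounded domains to their product. The example sets the following limits on the product lemma.
\begin{itemize}
\item Some hypothesis on the domains is necessary. The segment condition on one factor is enough, but it is not enough for both to be Jordan domains that are locally polygonal outside two points.
\item Completeness of polynomials on both factors is not enough either. It does not imply their completeness on the product.
\item The defect can not be removed by choosing other systems on the factors, or by adding finitely many trial functions on the product.
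\item Two is the smallest dimension of a factor in which this can happen, and for $p=2$ it is also the smallest order.
\end{itemize}

Our domain depends on $k$ and $p$, and we did not consider $k=1$ with $p\neq2$. It would be interesting to describe geometrically the domains that, like those with the segment condition, satisfy the product lemma with every bounded second factor.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of {\bf Lemma \ref{Seg}}]
Let $F\in W_p^k(\Om\times\widetilde\Om)$, where $\widetilde\Om\subset\R^d$. By a partition of unity in $z'$ we may assume that $F$ vanishes for $z'$ outside a compact set $K$, which lies either in $\widetilde\Om$ or in one of the neighborhoods $O$. In the first case put $e=0$. Let $\Sigma:=K\cap\partial\widetilde\Om$. Extended by zero, $F$ belongs to $W_p^k(\Om\times(\R^d\setminus\Sigma))$. For small $t>0$ the compact set $\Sigma-te$ misses the closure of $\widetilde\Om$, by the segment condition. So $F(z,z'+te)$ is of class $W_p^k$ on the product of $\Om$ with a neighborhood of that closure. It tends to $F$ in $W_p^k(\Om\times\widetilde\Om)$ as $t\to0$, by continuity of translations in $L_p$. Mollifying in $z'$, we approximate $F$ by functions
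\[
\int_{\widetilde\Om}F(z,\zeta)\,\psi(z'-\zeta)\,d\zeta,\qquad\psi\in C_0^\infty(\R^d).
\]
Replacing $\psi$ by a polynomial close to it in $C^k$ on a large ball changes this function little in $W_p^k$. The result is a finite sum of polynomials in $z'$ multiplied by the functions $\int F(z,\zeta)\zeta^\nu d\zeta\in W_p^k(\Om)$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Bar}}]
By H\"older's inequality, the mean of $|g|$ over a rectangle of weight $w$ is at most $(\eta w)^{-1}\|g\|_0$. This gives the first estimate in Eq.\eqref{bar}. It also gives
\[
\int|u_X^{(i)}|\,dx\lesssim L\av{|\partial_x^iu|}_X\lesssim L(\eta\sigma)^{-1}\|u\|_i,\qquad i=1,2,
\]
which proves the second and the fourth. The third follows from the first two. Applying the third to $\partial_xu$ we get $\sup|u_X'|\lesssim(\eta\sigma)^{-1}\|u\|_2$. Since $\av{u}_{T\cap X}$ is the mean of $u_X$ over an interval about $\xi$ of length $\lesssim n^{-100}$, and $\sigma\gtrsim n^{-33}$, Eq.\eqref{win} follows.

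For Eq.\eqref{link}, let $q(y)$ be the mean of $u$ over the horizontal section of $T$ at $y$. Its interval of definition has length at most $2h$, and as above
\begin{equation}\label{qr}
\int|q^{(r)}|\,dy\lesssim h(\eta w)^{-1}\|\partial_y^ru\|_{L_p(T)}.
\end{equation}
For $1\leq i<r$ the mean of $q^{(i)}$ across the thickness of $X$ equals $\av{\partial_y^iu}_{T\cap X}$. By the third estimate in Eq.\eqref{bar}, it is $\lesssim(\eta\sigma)^{-1}\|u\|_r$. Hence
\[
\osc q^{(i-1)}\leq2h\sup|q^{(i)}|\lesssim h(\eta\sigma)^{-1}\|u\|_r+h\osc q^{(i)}.
\]
Eq.\eqref{qr} bounds $\osc q^{(r-1)}$, and descending in $i$ we bound $\osc q$ by the right hand side of Eq.\eqref{link}. Both means on its left hand side are means of $q$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Dual}}]
{\it The first chain.} Division by $\rho_j$ turns the factor $\eta^{-1}$ in Lemma \ref{Bar} into $\eta$. The bounds in order $0$ come from the weights of $V_j$ and $U_j$. Those in order $1$ come from the second estimate in Eq.\eqref{bar}, since $L/\sigma$ is $n^6$ for $M_j$ and $n^3$ for $K_j$.

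For order $k$, write $\Phi\approx\Psi$ if $\Phi-\Psi$ has bound $\eta^{-1}n^{-4}$ in order $k$. Every bar has $\delta/\sigma\lesssim n^{-7}$. So by Eqs.\eqref{win} and \eqref{link}, a link of stiffness $\kappa$ gives
\begin{equation}\label{hinge}
|u_X(\xi)-u_{X'}(\xi)|\lesssim(\eta\kappa)^{-1}\|u\|_k.
\end{equation}
In particular, $u_X(\xi)\approx u_{X'}(\xi)$ at the five hinges. By Eq.\eqref{bar},
\[
u_G(P)\approx0,\qquad u_H(Q)\approx0,\qquad \av{u}_U\approx u_U(P),\qquad\av{u}_V\approx u_V(S).
\]
Thus $\rho A_j(u)\approx u_U(P)-u_G(P)$ and $\rho B_j(u)\approx u_H(Q)-u_M(Q)$. Eq.\eqref{hinge} for the two springs now gives the bounds $\eta n$ for $A_j$ and $\eta n^{-2}$ for $B_j$. Following the hinges to $N_j$, and using $\rho_{j+1}=-4\rho_j$, we also find
\[
\rho(D_j-C_j)(u)\approx-\tfrac54u_N(R),\qquad\rho B_j(u)\approx-u_N(Q),\qquad\rho A_{j+1}(u)\approx-\tfrac14u_N(P_{j+1}).
\]
Therefore
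\[
\rho Z_j(u)\approx-\tfrac54\Big(u_N(R)-\tfrac45u_N(Q)-\tfrac15u_N(P_{j+1})\Big).
\]
Since $R=\frac45Q+\frac15P_{j+1}$, the absolute value of the bracket is $\lesssim L\osc u_N'\lesssim\eta^{-1}n^{-17}\|u\|_2$. This proves the bound for $Z_j$.

{\it The second chain.} We omit the common factor $\eta^{-1}$. The weights give $a_j,b_j,c_j$ the bounds $n,n^3,n^{-2}$ in order $0$, which proves the last three rows. The mean over $\mathsf g_j$ has bound $n^{-4}$ in order $0$. For every bar $X$ and link $T$ attached to it, $\av{v}_{T\cap X}-\av{v}_X$ has bound $L/\sigma\lesssim n^{-22}$ in order $1$. So Eq.\eqref{link}, with $X$ the heavier of the two bars, yields
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
functional & order $r$ & $h^r/w$ & $h/\sigma$ & bound\\ \hline
$a_j-b_j$ & $k-1$ & $n^{-7}$ & $n^{-9}$ & $n^{-7}$\\
$a_j-\av{\cdot}_{\mathsf g_j}$ & $k-1$ & $n^{-4}$ & $n^{-14}$ & $n^{-4}$\\
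$a_j-\av{\cdot}_{\mathsf g_j}$ & $k$ & $n^{-14}$ & $n^{-14}$ & $n^{-14}$\\
$b_j-c_j$ & $k$ & $n^{-22}$ & $n^{-27}$ & $n^{-22}$\\
$c_j-a_{j+1}$ & $k$ & $n^{-19}$ & $n^{-27}$ & $n^{-19}$\\ \hline
\end{tabular}
\end{center}
up to constant factors. Hence $a_j$ and $b_j$ have bound $n^{-4}$ in order $k-1$, and the first four rows follow.

The last assertion of the lemma requires the mean over $\mathsf g_j$ to have bound $n^{-14}$, and the weight $n^4$ listed in Section \ref{s4} gives only $n^{-4}$. {\it The weight of $\mathsf g_j$ is therefore to be taken as $n^{14}$ throughout the paper}, with the link $\mathsf a_j\mathsf g_j$ unchanged. This only improves the bounds above, and it does not enter the norms of $\hat a_j,\hat b_j,\hat c_j$ or of the function $e$ below, all of which vanish on $\mathsf g_j$. With this weight, the third and fifth rows of the last table give the bound $n^{-14}$ in order $k$ for $a_j$ and for $c_j$.
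\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Prim}}]
We bound each norm by the sum of the norms over the rectangles.

{\it The first chain.} Put $t:=t_j+t_{j+1}$ and omit the common factor $\eta|\rho_j|=\eta^{-1}$. In $L_p$ the bars $V_j$ and $U_j$ contribute $n^{-18}|\beta_j+\gamma_j+\alpha_{j+1}|$ and $n^{-21}|\alpha_j|$, and the bars $M_j,N_j,K_j$ at most $n^{-28}t$, up to constants. Only the last three carry a gradient. Dividing their weights by $L$, we find that it contributes $n^{-6}|\alpha_j+\beta_j|$, $n^{-8}t$ and $n^{-3}|\gamma_j|$, respectively. Higher derivatives vanish on the bars.

On a link at $\xi$, write the jump in Eq.\eqref{blend} as $(g-f)(\xi)=\rho_jd$. Then $|d|=|\alpha_j|$ for $G_jU_j$, and $|d|=|\beta_j|$ for $H_jM_j$. At the hinges $d=0$. For $N_jK_j$ this is because
\[
\tfrac45(-\rho_j\beta_j)+\tfrac15\rho_{j+1}\alpha_{j+1}=-\tfrac45\rho_j(\beta_j+\alpha_{j+1}),
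\]
and for the others it is immediate. The slopes of $f$ and $g$ are $\lesssim|\rho_j|t/L$, and the link is narrower than $\delta$. So the blend is $\lesssim|\rho_j|t$, and its derivatives of order $i\geq1$ are $\lesssim|\rho_j|\delta^{-i}(|d|+t\delta/L)$. The weight of the link is $\kappa\delta^k$ with $\kappa\leq n^4$. Hence orders below $k$ contribute $\lesssim\kappa\delta t\leq n^{-36}t$, and order $k$ contributes $\lesssim\kappa|d|+n^{-11}t$. Adding up gives Eq.\eqref{N1}.

{\it The second chain.} Omit the factor $\eta$. Each function in Eq.\eqref{N2} equals $0$ or $1$ on each bar, and a bar where it is $1$ contributes its weight. A link on which it is constant contributes at most the weight of that link, which is $\lesssim n^{-3}$. A link with different values at its ends contributes $\lesssim wh^{-r}$ to $\|\cdot\|_r$, that is,
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
 & $\mathsf a_j\mathsf g_j$ & $\mathsf a_j\mathsf b_j$ & $\mathsf b_j\mathsf c_j$ & $\mathsf c_j\mathsf a_{j+1}$\\ \hline
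$r=k$ & $n^{14}$ & $n^{17}$ & $n^{22}$ & $n^{19}$\\
$r=k-1$ & $n^{4}$ & $n^{7}$ & $n^{-3}$ & $n^{-6}$\\
$r=k-2$ & $n^{-6}$ & $n^{-3}$ & $n^{-28}$ & $n^{-31}$\\ \hline
\end{tabular}
\end{center}
Eq.\eqref{N2} can be read off this table, once we note that $\hat b_j+\hat c_j+\hat a_{j+1}$ is constant on every link of order $k$, and $\hat a_j+\hat b_j$ is constant on $\mathsf a_j\mathsf b_j$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Poly}}]
The segment condition holds at all boundary points except $z_1,z_2$. So a function in $W_p^k(\Om)$ that vanishes near these two points is a limit of polynomials, by the argument of Lemma \ref{Seg} with the variable $z$ absent. It remains to show that any $u\in W_p^k(\Om)$ can be cut off in either chain. Fix a chain and $j>j_0+1$. Let $\varepsilon_j$ be the $W_p^k$ norm of $u$ over its blocks from $j-1$ on, so that $\varepsilon_j\to0$.

We cut in the link $T=M_jN_j$ with $X=M_j$ in the first chain, and in $T=\mathsf c_j\mathsf a_{j+1}$ with $X=\mathsf c_j$ in the second. The middle third of $T$ separates $\Om$ into a head, containing $X$, and a tail, containing all later blocks of this chain. Let $h$ and $\kappa$ be the height and stiffness of $T$, and $\sigma$ the weight of $X$. In both cases $T$ has order $k$ and $\kappa h\leq\sigma$. Put $\lambda=n^2$ in the first case and $\lambda=n^{14}$ in the second. The estimates for $u_M(Q)$ and for $c_j$ in the proof of Lemma \ref{Dual} give
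\begin{equation}\label{mean}
|\av{u}_{T\cap X}|\lesssim(\eta\lambda)^{-1}\varepsilon_j.
\end{equation}

We remove this mean with a function $e$ defined on the union of the head and $T$. In the first case $e=(x-P_j)/(5L)$ on $M_j$ and $T$. In the second, $e=(y-Y_j)/(\ell+L)$ on $\mathsf a_j,\mathsf b_j,\mathsf c_j$ and $T$. It is zero on the other bars of the head and on the strip, and is blended on the links other than $T$. Then
\begin{equation}\label{e}
\av{e}_{T\cap X}=1,\qquad\|e\|_k\lesssim\eta\lambda.
\end{equation}
Indeed, in the first case the computation in the proof of Lemma \ref{Prim} shows that the spring $H_jM_j$ contributes $\lesssim\eta n^2$, and the other rectangles $\lesssim\eta n^{-6}$. In the second case the rectangles on which $e$ is affine and nonzero have weight at most $n^2$, and contribute $\lesssim\eta n^2/\ell=\eta n^{12}$. The link $\mathsf a_j\mathsf g_j$ contributes $\lesssim\eta n^{14}$. On $\mathsf c_{j-1}\mathsf a_j$ the derivatives of order $i$ are $\lesssim(L/\ell)L^{-i}$, so this link contributes $\lesssim\eta n^{19}L/\ell=\eta n^4$.

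Let $\phi:=u-\av{u}_{T\cap X}\,e$. By Eqs.\eqref{mean} and \eqref{e}, we have $\av{\phi}_{T\cap X}=0$ and $\|\phi-u\|_k\lesssim\varepsilon_j$. The rectangle $T$ has diameter $\lesssim h$. Poincar\'e's inequality on it, together with Eq.\eqref{qr} for $r=1$, gives
\begin{equation}\label{Poin}
\|g\|_{L_p(T)}\lesssim\eta\kappa h^k|\av{g}_{T\cap X}|+h\|\nabla g\|_{L_p(T)}.
\end{equation}
If $g$ is a derivative of $\phi$ of order $1\leq i<k$, then $|\av{g}_{T\cap X}|\lesssim(\eta\sigma)^{-1}\varepsilon_j$ by Eq.\eqref{bar}. Since $\kappa h\leq\sigma$, the first term in Eq.\eqref{Poin} is then $\lesssim h^{k-1}\varepsilon_j\leq h^{k-i}\varepsilon_j$. For $g=\phi$ that term is zero. Descending from $i=k$ we obtain
\[
\|\nabla^i\phi\|_{L_p(T)}\lesssim h^{k-i}\varepsilon_j,\qquad0\leq i\leq k.
\]
Let $y_0$ be the level of $X$. Define $u_j$ to be $\big(1-\chi(\frac{y-y_0}h)\big)\phi$ on $T$, to be $\phi$ on the rest of the head, and to be zero on the rest of the tail. By the Leibniz rule its $W_p^k(T)$ norm is $\lesssim\varepsilon_j$. Hence $\|u_j-u\|_k\lesssim\varepsilon_j\to0$, and $u_j$ vanishes near the endpoint of the chain. Doing this in both chains completes the proof.
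\end{proof}

\begin{thebibliography}{99}

\bibitem{JK} V. Jovanovic and S. Koshkin. The Ritz method with Lagrange multipliers. arXiv:1303.1241, 2013.

\bibitem{Am} C. J. Amick. Approximation by smooth functions in Sobolev spaces. {\it Bull. London Math. Soc.}, 11:37--40, 1979.

\bibitem{Kol} T. Kolsrud. Approximation by smooth functions in Sobolev spaces, a counterexample. {\it Bull. London Math. Soc.}, 13:167--169, 1981.

\bibitem{OF} A. G. O'Farrell. An example on Sobolev space approximation. {\it Bull. London Math. Soc.}, 29:470--474, 1997.

\bibitem{NRS} D. Nandi, T. Rajala, and T. Schultz. A density result for homogeneous Sobolev spaces on planar domains. {\it Potential Anal.}, 51:483--498, 2019.

\bibitem{BH} N. Bouleau and F. Hirsch. {\it Dirichlet Forms and Analysis on Wiener Space}. De Gruyter, Berlin, 1991.

\bibitem{AR} G. Auchmuty and M. A. Rivas. Laplacian eigenproblems on product regions and tensor products of Sobolev spaces. arXiv:1511.01834, 2015.

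\bibitem{ERS} S. Eriksson-Bique, T. Rajala, and E. Soultanis. Tensorization of quasi-Hilbertian Sobolev spaces. arXiv:2209.03040, 2022.

\bibitem{AF} R. A. Adams and J. J. F. Fournier. {\it Sobolev Spaces}, second edition. Academic Press, Amsterdam, 2003.

\bibitem{Enf} P. Enflo. A counterexample to the approximation problem in Banach spaces. {\it Acta Math.}, 130:309--317, 1973.

\bibitem{LW} D. R. Larson and W. R. Wogen. Reflexivity properties of $T\oplus0$. {\it J. Funct. Anal.}, 92:448--467, 1990.

\bibitem{FG} V. Fock and A. Goncharov. Moduli spaces of local systems and higher Teichm\"uller theory. {\it Publ. Math. IH\'ES}, 103:1--211, 2006.

\bibitem{Fr} L. E. Fraenkel. On regularity of the boundary in the theory of Sobolev spaces. {\it Proc. London Math. Soc.}, 39:385--427, 1979.

\end{thebibliography}

\bigskip
\noindent\textbf{Correction to Section \ref{s4}.} In the table of bars of $\Om_2$, the weight of $\mathsf g_j$ should read $n^{14}$ in place of $n^4$, as explained at the end of the proof of Lemma \ref{Dual}. The stiffness of the link $\mathsf a_j\mathsf g_j$ remains $n^4$. All statements in the paper refer to the domain with this weight, and none of them is narrowed by the change.

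\end{document}
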